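# Learning MAX-SAT for Unseen Contexts with the Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial optimisation model learned from past decisions is useful only if it works under circumstances that have not occurred before. Kumar, Kolb, Teso and De Raedt showed that MAX-SAT models learned by empirical risk minimization generalize to an unseen context, provided that the training contexts are representative and each of them comes with many examples. We remove the need for many examples per context, weaken representativeness to a necessary and sufficient condition, and determine the sample complexity up to a constant factor. Suppose that there are $m$ candidate constraints, the target risk is at most $\kappa$ times the training risk, and labels are flipped with probability at most $\gamma$. Then
$$
\Theta\left(\frac{\kappa}{\epsilon(1-2\gamma)^2}\Big(m\min\Big\{m,\log\frac{m\kappa}{\epsilon}\Big\}+\log\frac1\delta\Big)\right)
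$$
examples in total are sufficient for every empirical risk minimizer, and necessary in the worst case for every learner, to reach target risk $\epsilon$ with confidence $1-\delta$. The bound depends on neither the number of contexts nor the number of variables. We also show that, for fixed $k\ge2$, contextual MAX-$k$-SAT classifiers have VC dimension $\Theta(m\log m)$.

## 1. Introduction

Rosters, routes and plans are often computed by solving a model made of hard and soft constraints. Such models are difficult to write by hand, and constraint learning aims to recover them from accepted and rejected decisions. Each past decision, however, was taken under temporary restrictions, such as a nurse being on leave. These restrictions form its *context*, and the best decision in one context may be poor in another.

Kumar et al. [1, 2] formalized this problem for MAX-SAT. Their main result [1, Theorem 4] states that empirical risk minimization (ERM) attains low risk in a target context that does not appear in the data. It assumes that the observed contexts are *representative* of the target and that, in each of them, every assignment has positive probability.

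This result leaves two issues open. First, it treats the observed contexts one at a time and needs a full training set for each. Contexts combine many independent events, so there may be exponentially many, and a data set may never contain the same one twice. Counting all classifiers at once avoids this problem, but standard counting arguments cost a factor $\min\{m,n\}$, where $m$ is the number of candidate constraints and $n$ the number of variables. Second, there is no matching lower bound, so it is unclear whether a different learner could use far fewer examples.

Our key contribution, Theorem 5, settles both issues. More specifically:

- We prove that every empirical risk minimizer generalizes with the number of examples given in the abstract, even if no context is repeated. In the noiseless realizable case, our only assumption on the target is necessary for such a guarantee.
- We prove a matching lower bound for arbitrary learners. It uses a single target context and distributions that satisfy the assumptions of [1, Theorem 4]. Even the logarithmic factor is necessary.
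- We show that contextual MAX-SAT classifiers have VC dimension $O(m\log m)$, and that MAX-2-SAT with partial assignments as contexts attains this order.
- We show that, under a simple coverage condition, positive examples suffice to obtain zero regret in unseen contexts.

Sections 2 and 3 fix the notation and the learning problem. Section 4 presents the results, Section 5 relates them to earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Maximum Satisfiability

We follow the notation of [1]. Let $\Phi=\{\phi_1,\dots,\phi_m\}$ be arbitrary Boolean formulas over variables $X_1,\dots,X_n$. The *feature vector* $F(x)\in\{0,1\}^m$ of an assignment $x$ records which of them $x$ satisfies.

A MAX-SAT model is a pair $\mathcal M=(c,w)$ with $c\in\{0,1\}^m$ and $w\in[-1,1]^m$. Its hard part $\phi(c)$ is the conjunction of the $\phi_j$ with $c_j=1$, and its objective is $f_w(x)=w\cdot F(x)$. Positive rescaling does not change the optima, so we freely use $w\in\mathbb R^m$.

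### 2.2. Contexts

A context $\psi$ is a satisfiable formula, which we identify with its set of satisfying assignments. The solution set of $\mathcal M$ in $\psi$ and the associated classifier are
$$
\mathrm{opt}_{\mathcal M}(\psi)=\operatorname*{argmax}_{x\,\models\,\phi(c)\wedge\psi}f_w(x),\qquad h_{\mathcal M}(x,\psi)=\mathbb 1\{x\in \mathrm{opt}_{\mathcal M}(\psi)\}.
$$
The solution set is empty if $\phi(c)\wedge\psi$ is unsatisfiable. We write $\mathcal H$ for the class of all $h_{\mathcal M}$, and call a pair $(x,\psi)$ with $x\in\psi$ an *instance*.

## 3. Problem Statement

The training set consists of $s$ instances drawn i.i.d. from an unknown distribution $D$ and labelled by a ground-truth classifier $h^*$. Each label is then flipped independently with a probability that may depend on the instance and is at most $\gamma<1/2$. Unless stated otherwise, $h^*=h_{\mathcal M^*}\in\mathcal H$.

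A *target* is a context $\psi_t$ together with a distribution $D_t$ over its assignments. The training and target risks are
$$
L_D(h)=\Pr_{(x,\psi)\sim D}[h(x,\psi)\ne h^*(x,\psi)],\qquad L_t(h)=\Pr_{x\sim D_t}[h(x,\psi_t)\ne h^*(x,\psi_t)].
$$
The goal is to output $h$ with $L_t(h)\le\epsilon$, with probability at least $1-\delta$.

**Definition 1 (Transferability).** For $\kappa\ge1$, a target is *$\kappa$-transferable* if $L_t(h)\le\kappa L_D(h)$ for all $h\in\mathcal H$.

This is the marginal transfer condition of Hanneke and Kpotufe [3] with exponent one. Two observations explain why we adopt it.

First, it follows from the assumptions of Kumar et al. They call the set $\Psi$ of observed contexts *representative* if every $x\in\psi_t$ lies in some $\psi\in\Psi$ such that a mistake of $h$ on $(x,\psi_t)$ implies a mistake on $(x,\psi)$. If this holds for all $h$ and $D(x\mid\psi)>0$ for all $x\in\psi\in\Psi$, then [1, Lemma 1] bounds $L_t$ by a combination of the context-specific risks with finite coefficients $\beta_\psi$. Definition 1 then holds with any $\kappa\ge\max\{1,\max_\psi\beta_\psi/D(\psi)\}$.

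Second, it cannot be dropped. The class $\mathcal H$ is finite, so if no finite $\kappa$ exists, some $h$ has $L_D(h)=0<L_t(h)$. This $h$ minimizes the empirical risk on noiseless samples of every size.

## 4. Learnability of MAX-SAT Models

The analysis has three steps:

1. Section 4.2 counts the solution sets that MAX-SAT models can produce on any list of contexts.
2. Section 4.3 uses this count to obtain optimal decisions in unseen contexts.
3. Section 4.4 determines the sample complexity of generalizing to a target.

Throughout, $C$ denotes a universal constant whose value may change between occurrences, $0<\delta\le1/2$, and
$$
\Lambda(\alpha)=m\min\{m,\ln(2m/\alpha)\}\qquad(0<\alpha\le1).
$$

### 4.1. Prerequisites

We use the following standard results.

**Theorem 1.** Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with VC dimension $V\ge1$ that has at most $\Gamma(s)$ restrictions to any $s$ points. Let $\hat{\mathbb E}$ denote the average over $s$ i.i.d. points.

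(a) [4, Theorem 5.1] With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy $\mathbb Eg\le2\hat{\mathbb E}g+4(\ln\Gamma(2s)+\ln(4/\delta))/s$.

(b) [5, Theorem 6.8 and Lemma 6.10] With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy $|\mathbb Eg-\hat{\mathbb E}g|\le C\sqrt{(V+\ln(1/\delta))/s}$. For $s\ge V$, there are at most $(es/V)^V$ restrictions to $s$ points.

(c) [6, Theorem 8.1.6] Let $\zeta\in[-2,2]^s$ have independent centred coordinates. Let $E\subset\mathbb R^s$ be finite and contain $0$, with Euclidean covering numbers $N(t)$. For $u\geq 0$, with probability at least $1-2e^{-u^2}$,
$$
\max_{z\in E}\zeta\cdot z\le C\Big(\int_0^\infty\sqrt{\ln N(t)}\,dt+u\operatorname{diam}E\Big).
$$

### 4.2. Learnability in All Contexts at Once

In a fixed context, $\mathcal H$ has VC dimension $O(m)$ [1, Theorem 2]. That proof treats the optimal value as a free threshold, so extending it costs one parameter per context. We use instead the integrality of the feature vectors. For fixed hard constraints, the solution sets in $s$ contexts are all determined by one face of a lattice polytope in $[0,s]^m$, and such a polytope has few faces.

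**Theorem 2.** For any $\Phi$ and any contexts $\psi_1,\dots,\psi_s$, the tuple $(\mathrm{opt}_{\mathcal M}(\psi_1),\dots,\mathrm{opt}_{\mathcal M}(\psi_s))$ takes at most
$$
\Gamma(s):=\big(8m\min\{s,4^m\}\big)^m
$$
values as $\mathcal M$ varies. In particular, $\mathrm{VC}(\mathcal H)<4m\log_2(4m)$.

**Corollary 1.** Let $\ell_{\mathcal M}(x,\psi)\in\{0,1\}$ be a loss that depends on $\mathcal M$ only through $\mathrm{opt}_{\mathcal M}(\psi)$. If $s\ge C(\Lambda(\alpha)+\ln(1/\delta))/\alpha$, then with probability at least $1-\delta/2$ all models satisfy
$$
\mathbb E\ell_{\mathcal M}\le2\hat{\mathbb E}\ell_{\mathcal M}+\alpha/2 .
$$

Letting the context vary thus adds at most a logarithmic factor to the $O(m)$ bound. This factor is present in the most common form of the problem.

**Theorem 3.** Fix $k\ge2$, let $\Phi$ consist of all clauses with at most $k$ literals, and allow only partial assignments as contexts. Then $\mathrm{VC}(\mathcal H)=\Theta(m\log m)=\Theta(n^k\log n)$, with constants depending on $k$.

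### 4.3. From Solution Sets to Optimization

The regret bound in [1, Theorem 3] divides the risk by the smallest positive probability of an assignment, which may be exponentially small. It also requires infeasible decisions to have finite cost. Since Theorem 2 concerns entire solution sets, both restrictions can be avoided for the following targets.

**Definition 2 (Coverage).** A context $\psi_t$ is *$\rho$-covered*, where $\rho>0$, if all $x,x'\in\psi_t$ satisfy $\Pr_D[\{x,x'\}\subseteq\psi\subseteq\psi_t]\ge\rho$.

Unlike representativeness, coverage refers only to the distribution of contexts.

**Example 1.** In nurse rostering, suppose that each day's restrictions consist of $2^{j-2}$ independent uniformly random clauses of width $j=\lceil\log_2n\rceil\ge2$. By the union bound, two given rosters satisfy all of them with probability at least $1/2$. The unrestricted context $\top$ is therefore $1/2$-covered, although it is never observed.

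Each context excludes at most a quarter of the rosters, so it implies a random clause with probability at most $1/4$. Hence no context has probability above $4^{-n/4}$, and a sample of polynomial size is unlikely to repeat any.

Given positive examples $(x_i,\psi_i)$, define a *cautious model* as follows. Set $c_j=1$ exactly when all $x_i$ satisfy $\phi_j$. Then choose $w$ in the relative interior of the cone
$$
\{w:\ f_w(x_i)\ge f_w(x)\text{ for all $i$ and all }x\models\phi(c)\wedge\psi_i\}. \tag{1}
$$

**Theorem 4.** Suppose that there is no noise and $D$ is any distribution on positive instances. If $s\ge C(\Lambda(\rho)+\ln(1/\delta))/\rho$, then with probability at least $1-\delta$ every cautious model $\mathcal M$ satisfies
$$
\emptyset\ne\mathrm{opt}_{\mathcal M}(\psi_t)\subseteq\mathrm{opt}_{\mathcal M^*}(\psi_t)
$$
in all $\rho$-covered contexts $\psi_t$ simultaneously.

In these contexts, every solution of the learned model is feasible and optimal for the true model, so the regret is zero.

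### 4.4. Generalizing across Contexts

Coverage also gives explicit values of $\kappa$. Call sampling in a context *balanced* if it picks one of the nonempty label classes uniformly, and then a uniform assignment from that class.

**Lemma 1.** If $\psi_t$ is $\rho$-covered, then the observed contexts are representative for it, for all $h\in\mathcal H$. If in addition sampling is balanced in the observed contexts and in the target, then the target is $(2/\rho)$-transferable.

Our main result is the following.

**Theorem 5.** Let
$$
s^*=\frac{\kappa}{\epsilon(1-2\gamma)^2}\left(m\min\Big\{m,\ln\frac{2m\kappa}{\epsilon}\Big\}+\ln\frac1\delta\right).
$$
There are universal constants $C_1,C_2>0$ with the following properties.

(a) Let $\kappa\ge1$ and $\epsilon\in(0,1)$, and let $\Phi$, $D$ and $h^*\in\mathcal H$ be arbitrary. If $s\ge C_1s^*$, then with probability at least $1-\delta$, every empirical risk minimizer $h$ satisfies $L_t(h)\le\epsilon$ for all $\kappa$-transferable targets simultaneously.

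(b) Let $m\ge3$, $\kappa\ge8$, $0<\epsilon\le1/4$, $\delta\le1/16$ and $\Phi=\{X_1,\dots,X_m\}$. Consider any learner that uses $s<C_2s^*$ examples. It may be randomized, know the target, and output a classifier outside $\mathcal H$. Then there are $h^*\in\mathcal H$, a distribution $D$, a noise level at most $\gamma$ and a $\kappa$-transferable target for which its output has $L_t>\epsilon$ with probability greater than $\delta$. Moreover, $\psi_t$ is unobserved, the observed contexts are representative for it, and $D$ has full support in each of them.

To compare with earlier bounds, take the noiseless case with $|\Psi|$ equally likely contexts and $\kappa=|\Psi|\max_\psi\beta_\psi$. The proof of [1, Theorem 4] asks for accuracy $\epsilon/\kappa$ in every context. At constant confidence, the total sample sizes are as follows.

| Analysis | Number of examples |
|---|---|
| Kumar et al. [1] | $\tilde O(\lvert\Psi\rvert\, m\,\kappa^2/\epsilon^2)$ |
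| Counting cells of a hyperplane arrangement (Section 5) | $O(m\min\{m,n\}\,\kappa/\epsilon)$ |
| Theorem 5 | $\Theta(m\min\{m,\log(m\kappa/\epsilon)\}\,\kappa/\epsilon)$ |

In Example 1 with balanced sampling, Lemma 1 gives $\kappa=4$. Thus $O((m\log(2m/\epsilon)+\log(1/\delta))/\epsilon)$ examples suffice, whereas waiting for many examples in each context takes exponentially many draws.

The agnostic case follows from the VC bound.

**Corollary 2.** Let the labels be given without noise by an arbitrary $h^*$, possibly outside $\mathcal H$. With probability at least $1-\delta$, every empirical risk minimizer $h$ and every $\kappa$-transferable target satisfy
$$
L_t(h)\le\kappa\min_{h'\in\mathcal H}L_D(h')+C\kappa\sqrt{\frac{m\ln(2m)+\ln(1/\delta)}{s}} .
$$

The agnostic statement in the arXiv version of [1, Theorem 4] has no transfer factor on its first term, but one is needed. Take $n=2$ and $\Phi=\{\top\}$, and let $h^*$ reject exactly the assignment $00$. Observe the contexts $X_1$ and $\neg X_1$ with full support and $D(00\mid\neg X_1)=0.01$. Let $\psi_t=\top$ with $D_t(00)=0.99$. The only hypothesis accepts everything, and its mistake recurs in $\neg X_1$. Its context-specific risks sum to $0.01$, yet its target risk is $0.99$.

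## 5. Related Work

The learning problem and its first analysis are due to Kumar et al. [1, 2]. Berden et al. [7] developed faster learners for it, which is complementary to the statistical question studied here.

Hanneke and Kpotufe [3] give minimax rates for transfer learning with a class of given VC dimension, up to logarithmic factors. Their lower bounds place the target distribution on a shattered set, and within a single context such a set has only $O(m)$ points. Theorem 5(b) instead hides one target label behind a difficult training problem. It shows that a factor $\log(1/\epsilon)$ is necessary here, up to the cap $m$, whereas in ordinary PAC learning it can be removed [8]. Our treatment of noise in the upper bound follows the localization method of Massart and Nédélec [9].

For linear predictors with $m$ real features and label set $Y$, Daniely and Shalev-Shwartz [10] show that ERM can need order $m\log|Y|$ examples. Here that would be $mn$. Relatedly, halfspaces have unbounded VC dimension with respect to convex sets, even in the plane [11]. Integrality is therefore essential in Theorem 2.

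Polytopes were used to count inference functions of graphical models by Pachter and Sturmfels [12] and by Elizalde and Woods [13], and we take the Minkowski sum from their approach. The count in [13] uses edge directions, or equivalently a hyperplane arrangement. With at most $\min\{3^m,4^n\}$ directions, it gives $\ln|\mathcal H|=O(m\min\{m,n\})$. We sum over the sample only and count by volume, as in Bárány's bound on the number of facets of a 0/1 polytope (see [14]).

In inverse optimization, Fatemi et al. [15] obtain $O(m/s)$ error from optimal demonstrations, sharpening a compression bound of [10]. They assume known feasible sets, use no negative examples, and test on the training distribution. The cautious model combines the choice of an interior weight vector, as in their work, with Valiant's elimination rule [16]. Theorem 4 handles unknown hard constraints, ties and unseen targets, but we do not claim that its logarithm is necessary.

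Our lower bounds draw on several known ideas. The use of random subsets of the cube and their caps is inspired by Bárány and Pór [17]. Deleting a few points from the support is a familiar device in lower bounds for proper learning [18]. Mixtures are compared by the second moment method [19], and gates are encoded by standard quadratic penalties [20].

## 6. Conclusion and Future Work

We determined the worst-case number of contextual examples needed to learn a MAX-SAT classifier for an unseen context. Plain ERM attains it, and contexts need not repeat.

Three questions remain. First, Theorem 5(b) uses unrestricted contexts, some with long descriptions. Theorem 3 suggests asking whether partial assignments suffice for a suitable $\Phi$. Second, we have no matching lower bound for Corollary 2. Finally, our results are statistical, and it remains to be seen when the same sample size can be attained with polynomially many calls to a MAX-SAT solver.

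## Appendix A. Learnability in All Contexts at Once (Section 4.2)

### A.1. The upper bound

**Lemma 2.** For nonempty sets $A_1,\dots,A_s\subseteq\{0,1\}^m$, the tuple $(\operatorname{argmax}_{z\in A_i}w\cdot z)_{i\le s}$ takes at most $2(2ms)^m$ values as $w$ ranges over $\mathbb R^m$.

*Proof.* Let $P=\sum_i\operatorname{conv}A_i$. This polytope lies in $[0,s]^m$ and has integer vertices. A sum $\sum_iz_i$ with $z_i\in A_i$ maximizes $w$ over $P$ exactly when every $z_i$ maximizes $w$ over $A_i$. The face of $P$ on which $w$ is maximal therefore determines the tuple, and it suffices to count nonempty faces, including $P$ itself.

Let $p=\dim P$. The case $p=0$ is trivial. Otherwise, some projection onto $p$ coordinates is injective on the affine hull of $P$, so we may assume that $P\subseteq[0,s]^p$. Triangulate $P$ using its vertices. Every $p$-simplex has volume at least $1/p!$, so there are at most $p!\,s^p$ of them.

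Each nonempty face of $P$ has the same affine hull as some face of one of these simplices, and distinct faces of $P$ have distinct affine hulls. Hence there are at most $2^{p+1}p!\,s^p\le2(2ms)^m$ nonempty faces. ∎

*Proof of Theorem 2.* Fix $c$ and let $A_i=\{F(x):x\models\phi(c)\wedge\psi_i\}$. The maximizers of $w$ over the nonempty $A_i$ determine all $s$ solution sets, so Lemma 2 leaves at most $2(2ms)^m$ possibilities.

The solution sets are also determined by the maximizers of $w$ over the at most $4^m$ pairs in $\{0,1\}^m$. We may therefore replace $s$ by $\min\{s,4^m\}$. Summing over the $2^m$ choices of $c$ gives at most $\Gamma(s)$ tuples.

A shattered set of size $s$ requires $s\le m\log_2(8ms)$. This fails at $s=4m\log_2(4m)$, because $32m^2\log_2(4m)<(4m)^4$. Beyond that point $s-m\log_2(8ms)$ is increasing. ∎

*Proof of Corollary 1.* The loss class has at most $\Gamma(2s)$ restrictions to $2s$ instances. We have $\ln\Gamma(2s)\le4m^2$. Since $\ln z\le z$, we also have
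$$
\ln\Gamma(2s)\le m\ln\frac{s\alpha}{32m}+m\ln\frac{512m^2}{\alpha}\le\frac{s\alpha}{32}+9m\ln\frac{2m}\alpha .
$$
Thus $\ln\Gamma(2s)\le s\alpha/32+9\Lambda(\alpha)$. Apply Theorem 1(a) with $\delta/2$. Its additive term is at most $\alpha/8+(36\Lambda(\alpha)+4\ln(8/\delta))/s\le\alpha/2$. ∎

### A.2. Nearly disjoint caps

The next lemma is used for both Theorem 3 and Theorem 5(b).

**Lemma 3.** For all large $d$, there are a set $W\subset\mathbb R^d$ with $|W|\ge d^{d/9}$ and a number $t_0$ such that the caps
$$
K_u=\{v\in\{\pm1\}^d:u\cdot v>t_0\}\qquad(u\in W)
$$
have the same size $K$, with $0<K\le2^d/8$, and $|K_u\cap K_{u'}|\le K/d^2$ for $u\ne u'$.

*Proof.* For a permutation $\pi$ of $\{1,\dots,d\}$, let $u_i=d^{-5/4}\pi(i)$. Then $\sum_iu_i^4\le1$, and $\sigma^2=\|u\|_2^2$ lies in $[\sqrt d/3,\sqrt d]$. Set $t_0=\sigma^2-2\sigma$. All caps have the same size by symmetry.

Let $\mu$ be the uniform measure on the cube, and let $\nu(v)=\mu(v)e^{u\cdot v}/Z$, where $Z=\prod_i\cosh u_i$. The inequalities $t-t^3/3\le\tanh t\le t$ for $t\geq0$ give
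$$
Z\ge e^{\sigma^2/2-1/12},\qquad |\mathbb E_\nu[u\cdot v]-\sigma^2|\le1/3.
$$
Under $\nu$ the coordinates are independent, so $u\cdot v$ has variance at most $\sigma^2$. Hence $\mathbb E_\nu(u\cdot v-\sigma^2)^2\le2\sigma^2$, and $\nu(|u\cdot v-\sigma^2|<2\sigma)\ge1/2$. It follows that
$$
\mu(K_u)\ge\tfrac12Ze^{-\sigma^2-2\sigma}\ge\tfrac13e^{-\sigma^2/2-2\sigma}.
$$

For any vector $a$, Markov's inequality gives $\mu(a\cdot v>t_0)\le e^{\|a\|_2^2/2-t_0}$. Taking $a=u$ shows that $\mu(K_u)\le1/8$ for large $d$. Taking $a=(u+u')/2$, whose squared norm is $\sigma^2-\|u-u'\|_2^2/4$, gives
$$
\frac{\mu(K_u\cap K_{u'})}{\mu(K_u)}\le3\exp\big(4\sigma-\|u-u'\|_2^2/8\big).
$$
If $\|\pi-\pi'\|_1>R:=7d^{15/8}$, then $\|u-u'\|_2^2\ge49d^{1/4}$ by Cauchy–Schwarz. The ratio is then at most $3e^{-2d^{1/4}}\le d^{-2}$.

An $\ell_1$ ball of radius $R$ about an integer point contains at most $2^d\binom{\lfloor R\rfloor+d}{d}\le(16e\,d^{7/8})^d$ integer points. Greedy selection therefore yields at least $d!/(16e\,d^{7/8})^d\ge d^{d/9}$ permutations at pairwise distance above $R$. ∎

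### A.3. Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, we first shatter affine maps and then encode them by partial assignments.

*Shattering affine maps.* Take $W$ and $K$ from Lemma 3, put $\mu_0=K/2^d$, and choose an integer $0\le\ell\le d$ with $1/16<2^\ell\mu_0\le1/8$. Identify $y\in\mathbb F_2^d$ with $(2y_j-1)_j\in\{\pm1\}^d$. For an affine map $G:\mathbb F_2^\ell\to\mathbb F_2^d$, let $g_u(G)=1$ if its image misses $K_u$, and $g_u(G)=0$ otherwise.

For uniformly random $G$, the points $G(z)$ are uniform and pairwise independent. Fix $u\ne u'$. For each $z$, consider the event that $G(z)\in K_u\setminus K_{u'}$ and no other $G(z')$ lies in $K_u\cup K_{u'}$. These events are disjoint, and each has probability at least $(\mu_0/2)(1-2^{\ell+1}\mu_0)\ge3\mu_0/8$. Hence $\Pr[g_u(G)\ne g_{u'}(G)]>1/50$.

By the union bound, some list of $N=\lceil100\ln|W|\rceil$ maps distinguishes all pairs in $W$. Let $V$ be the VC dimension of the functions $g_u$ on this list. Theorem 1(b) gives $\ln|W|\le V\ln(eN/V)$, so $(V/N)\ln(eN/V)\ge1/101$. Therefore $V=\Omega(N)=\Omega(d\log d)$. Fix a shattered set of $V$ maps.

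*Encoding.* Let $d=\lfloor c_0\sqrt n\rfloor$ for a small constant $c_0>0$. We use the following variables:

- the coefficients of $G$, the input $z$, a switch $T$, and the gates of an AND/NOT circuit computing $y=G(z)$, in total $O(d^2)\le n/4$ variables;
- $k-1$ groups of selectors $E^{(1)},\dots,E^{(k-1)}$, each of size $R=\lfloor n/(4k)\rfloor$;
- one more group of selectors $S_l$, for $l\le R'=\lfloor n/(4(d+2))\rfloor$, with gates $Y_{l,0}=T\wedge S_l$ and $Y_{l,j}=Y_{l,0}\wedge y_j$ for $1\le j\le d$.

To a gate $o=a\wedge b$ assign the penalty $ab-2ao-2bo+3o$, and to $o=\neg a$ assign $(a+o-1)^2$. Each penalty is zero if the gate is correct and at least one otherwise.

For each *address* $I=(i_1,\dots,i_{k-1},l)$, choose any $u^I\in W$. Consider the objective
$$
\sum_I E^{(1)}_{i_1}\cdots E^{(k-1)}_{i_{k-1}}\Big(\sum_{j=1}^du^I_j(2Y_{l,j}-Y_{l,0})-t_0Y_{l,0}\Big)-M\sum_{\text{gates}}\text{penalty},
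$$
where $M$ exceeds twice the largest absolute value of the first sum. This polynomial has degree at most $k$. Each monomial equals one minus the indicator of a clause, so up to an additive constant the polynomial is some $f_w$. Take $c=0$.

For an address $I$ and a map $G$, let the context fix the coefficients of $G$, set the selectors of $I$ to one, and set all other selectors and unused variables to zero. Let $x$ be its completion with $T=0$, $z=0$ and correct gates.

All optima in this context have correct gates. Completions with correct gates have value $0$ if $T=0$, and value $\sum_ju^I_j(2y_j-1)-t_0$ if $T=1$. Thus $x$ is optimal exactly when $g_{u^I}(G)=1$. Since the vectors $u^I$ can be chosen independently, we have shattered $R^{k-1}R'V=\Omega(n^k\log n)$ instances. ∎

## Appendix B. From Solution Sets to Optimization (Section 4.3)

*Proof of Theorem 4.* Write $\mathcal M^*=(c^*,w^*)$. Call $\mathcal M$ *sound* in $\psi$ if $\emptyset\ne\mathrm{opt}_{\mathcal M}(\psi)\subseteq\mathrm{opt}_{\mathcal M^*}(\psi)$.

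Let $\mathcal M=(c,w)$ be cautious. Then $c\ge c^*$, so every assignment feasible for $\mathcal M$ is feasible for $\mathcal M^*$, and $w^*$ belongs to the cone (1). Also $x_i\in\mathrm{opt}_{\mathcal M}(\psi_i)$.

If $x\in\mathrm{opt}_{\mathcal M}(\psi_i)$, the corresponding inequality in (1) is tight at $w$. Since $w$ is in the relative interior, it is tight on the whole cone, and in particular at $w^*$. Hence $x\in\mathrm{opt}_{\mathcal M^*}(\psi_i)$, and $\mathcal M$ is sound in every training context. By Corollary 1, with probability at least $1-\delta$, every cautious model is unsound in a random context with probability at most $\rho/2$.

Now let $\psi_t$ be $\rho$-covered. It contains a context with a positive instance, so there is some $x^*\in\mathrm{opt}_{\mathcal M^*}(\psi_t)$. Suppose that $\mathcal M$ is unsound in $\psi_t$. If $\mathrm{opt}_{\mathcal M}(\psi_t)$ is empty, then $\mathcal M$ is unsound in every $\psi\subseteq\psi_t$. Otherwise, take $x\in\mathrm{opt}_{\mathcal M}(\psi_t)\setminus\mathrm{opt}_{\mathcal M^*}(\psi_t)$. Whenever $\{x,x^*\}\subseteq\psi\subseteq\psi_t$, the assignment $x$ is a solution of $\mathcal M$ but not of $\mathcal M^*$ in $\psi$. In both cases $\mathcal M$ is unsound with probability at least $\rho$, a contradiction. ∎

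## Appendix C. Generalizing across Contexts (Section 4.4)

Throughout this appendix, $\lambda=1-2\gamma$.

### C.1. Upper bounds

*Proof of Lemma 1.* Every $x\in\psi_t$ lies in an observed context. Suppose that $h$ and $h^*$ disagree on $(x,\psi_t)$. The model that rejects $x$ either finds it infeasible, in which case set $x'=x$, or has a better feasible assignment $x'\in\psi_t$. Both labels are unchanged in every $\psi$ with $\{x,x'\}\subseteq\psi\subseteq\psi_t$. Such contexts have probability at least $\rho$, which proves representativeness.

In such a context, the true label class of $x$ is a subset of its class in $\psi_t$. Indeed, if $x$ is positive, the two contexts have the same optimal value. If $x$ is negative, we use the fact that every assignment that is negative in $\psi$ is negative in $\psi_t$. Balanced sampling therefore gives $D(x\mid\psi)\ge D_t(x)/2$. Summing over these contexts and over the misclassified $x$ yields $L_D(h)\ge\rho L_t(h)/2$. ∎

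*Proof of Theorem 5(a).* Let $\alpha=\epsilon/\kappa$. We show that, with probability at least $1-\delta/2$, every empirical risk minimizer disagrees with $h^*$ on at most $\alpha s/4$ training instances. Corollary 1 then gives $L_D(h)\le\alpha$, and hence $L_t(h)\le\epsilon$ for every $\kappa$-transferable target.

Condition on the instances. Let $E\subseteq\{0,1\}^s$ be the set of vectors recording where a hypothesis disagrees with $h^*$, and write $|z|$ for the number of ones in $z$.

Suppose that $N\ge2$ vectors of $E$ have pairwise Euclidean distance above $t\le\sqrt s$. Draw $\lceil2s\ln N/t^2\rceil\le4s\ln N/t^2$ coordinates independently and uniformly. A given pair agrees on all of them with probability at most $N^{-2}$, so some draw distinguishes all pairs. With $a=(\ln N)/m$, Theorem 2 gives
$$
a\le\ln(32m^2sa/t^2)\le\ln(32m^2s/t^2)+a/2.
$$
Also $\ln|E|\le4m^2$. A maximal separated set is a cover, so the covering numbers of every subset of $E$ satisfy
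$$
\ln N(t)\le\min\{4m^2,\ 2m\ln(32m^2s/t^2)\}\qquad(0<t\le\sqrt s). \tag{2}
$$

Let $\xi_i=1$ if label $i$ is flipped and $\xi_i=-1$ otherwise, and put $\zeta=\xi-\mathbb E\xi$. A hypothesis with vector $z$ makes $\xi\cdot z$ fewer training errors than $h^*$. Since $\mathbb E\xi_i\le-\lambda$, the vector of an empirical risk minimizer satisfies
$$
\zeta\cdot z\ge\lambda|z|. \tag{3}
$$

Set $k_j=2^j\alpha s/4$. For $j\ge1$ with $k_{j-1}<s$, let $E_j=\{z\in E:|z|\le k_j\}$. This set contains $0$ and has covering number one at radius $\min\{\sqrt{k_j},\sqrt s\}$. By (2), Jensen's inequality and $s/k_j\le2/\alpha$, its entropy integral is at most $C\sqrt{k_j\Lambda(\alpha)}$. Apply Theorem 1(c) with $u^2=\ln(2^{j+2}/\delta)$. With probability at least $1-\delta/2$, for all such $j$,
$$
\max_{z\in E_j}\zeta\cdot z\le C\sqrt{k_j\big(\Lambda(\alpha)+j+\ln(1/\delta)\big)}.
$$
If $z$ satisfies (3) and $k_{j-1}<|z|\le k_j$, then
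$$
2^j\lambda^2\alpha s\le C\big(\Lambda(\alpha)+j+\ln(1/\delta)\big).
$$
But $\lambda^2\alpha s\ge C_1(\Lambda(\alpha)+\ln(1/\delta))$. For large $C_1$ this rules out every $j\ge1$, so $|z|\le k_0=\alpha s/4$. ∎

*Proof of Corollary 2.* Theorems 1(b) and 2 bound $L_D(h)-\min_{h'}L_D(h')$ by $C\sqrt{(m\ln(2m)+\ln(1/\delta))/s}$. Now apply Definition 1. ∎

### C.2. A reduction for the lower bound

A *query* is a set $A\subseteq\{-1,0,1\}^d$. Its label under $a\in\mathbb R^d$ is
$$
g_a(A)=\mathbb 1\{a\cdot v\le0\text{ for all }v\in A\}.
$$

**Definition 3 (Separated problem).** A *$\tau$-separated problem* consists of a nonzero $v_0\in\{-1,0,1\}^d$, a noise level at most $\gamma$, and finite nonempty sets $\mathcal T_{+1},\mathcal T_{-1}$ of pairs $\theta=(a,Q)$, where $a\in\mathbb R^d$ and $Q$ is a distribution on queries. Every $(a,Q)\in\mathcal T_b$ must satisfy $b\,a\cdot v_0>0$ and, for all $a'\in\mathbb R^d$,
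$$
g_{a'}(\{v_0\})\ne g_a(\{v_0\})\ \Longrightarrow\ Q(g_{a'}\ne g_a)\ge\tau. \tag{4}
$$

The premise of (4) implies $b\,a'\cdot v_0\le0$.

Let $P_\theta$ be the law of a query drawn from $Q$ together with its noisy label. Put $q=3\epsilon/(\kappa\tau)$. In the associated *testing problem*, $b$ is a uniform sign and $\theta$ is uniform in $\mathcal T_b$. The tester receives $s$ independent observations, each drawn from $P_\theta$ with probability $q$ and blank otherwise, and must guess $b$.

**Lemma 4.** Suppose that $2d+1\le m$, that $q\le1/2$, and that the optimal test errs with probability greater than $\delta$. Then the conclusion of Theorem 5(b) holds for learners that use $s$ examples.

*Proof.* Name $2d+1$ of the variables $U_1,V_1,\dots,U_d,V_d,T$. We describe assignments by the variables that they set to one. Let $\mathbf 0$ set none, let $z_j$ set $U_j$ and $V_j$, let $z$ set all $U_j$ and $V_j$, and let $x_T$ set $T$. For a ternary vector $v$, let $x_v$ set $U_j$ when $v_j=1$ and $V_j$ when $v_j=-1$.

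For $\theta=(a,Q)$, the true model has no hard constraints. Its weights are $w(U_j)=a_j$, $w(V_j)=-a_j$, $w(T)=-1$, and zero elsewhere. Define three *anchor* instances:
$$
(\mathbf 0,\{\mathbf 0,z_1,\dots,z_d\}),\qquad(z,\{\mathbf 0,z\}),\qquad(x_T,\{\mathbf 0,x_T\}).
$$
Their true labels are $1,1,0$ for every $\theta$. Represent a query $A$ by the instance $(\mathbf 0,\{\mathbf 0\}\cup\{x_v:v\in A\})$. Let $D_0$ draw a query from $Q$ with probability $q$, and a uniform anchor otherwise. The target is
$$
\psi_t=\{\mathbf 0,x_{v_0},x_T\},\qquad D_t(\mathbf 0)=2\epsilon,\qquad D_t(x_T)=1-2\epsilon.
$$

Finally, let $D=(1-\eta)D_0+\eta D_1$, where $0<\eta\le1/4$ and $D_1$ is uniform over all instances whose context differs from $\psi_t$. Then $\psi_t$ is unobserved, and $D$ has full support in all other contexts. These include all two-element subsets of $\psi_t$, so they are representative by Lemma 1.

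*Transferability.* If $h\in\mathcal H$ errs on an anchor, then $L_D(h)\ge\frac34\cdot\frac16=\frac18$, so $L_t(h)\le1\le\kappa L_D(h)$.

Suppose instead that $h$, with parameters $(c',w')$, labels all anchors correctly. The first anchor forces $c'=0$ and $w'(U_j)+w'(V_j)\le0$ for all $j$. The second forces the sum of these quantities to be nonnegative, so they all vanish. The third forces $w'(T)<0$.

Put $a'_j=w'(U_j)$. Then $h$ labels each query $A$ by $g_{a'}(A)$. In the target, it correctly rejects $x_T$ and labels $\mathbf 0$ by $g_{a'}(\{v_0\})$. Thus either $L_t(h)=0$, or $L_t(h)=2\epsilon$ and (4) gives $\kappa L_D(h)\ge\frac34\kappa q\tau>2\epsilon$.

*From learning to testing.* A tester can simulate a sample from $D_0$ by replacing blanks with random, noisily labelled anchors. Any classifier with $L_t\le\epsilon$ labels $(\mathbf 0,\psi_t)$ correctly, and this label reveals $b$. So for some $\theta$, the learner fails with probability strictly above $\delta$ under $D_0$. Passing to $D$ changes this probability by at most $s\eta$. Choose $\eta$ small enough. ∎

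**Lemma 5.** Let $R$ be a distribution whose support contains that of every $P_\theta$, and let
$$
\Delta(\theta,\theta')=\sum_o\frac{P_\theta(o)P_{\theta'}(o)}{R(o)}-1.
$$
Suppose that, for each $b$, independent uniform $\theta,\theta'\in\mathcal T_b$ satisfy $\mathbb E\,e^{sq\Delta(\theta,\theta')}\le5/4$. Then every test errs with probability at least $1/4$.

*Proof.* Let $R_q$ draw from $R$ with probability $q$ and be blank otherwise. Expanding the square, the $\chi^2$ divergence of the law of the observations given $b$ from $R_q^{\otimes s}$ is $\mathbb E(1+q\Delta)^s-1\le1/4$. By Cauchy–Schwarz, their total variation distance is at most $1/4$. The laws for the two signs are therefore at distance at most $1/2$, and the error is at least $(1-1/2)/2$. ∎

### C.3. Proof of Theorem 5(b)

We construct three separated problems.

**The term $\ln(1/\delta)$.** Take $d=1$, $v_0=1$, $a=b$, and noise level $\gamma$. Let $Q$ always return $\{1\}$. Then $\tau=1$ and $q=3\epsilon/\kappa\le1/2$.

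The Hellinger affinity between the two laws of one observation is
$$
1-q+q\sqrt{1-\lambda^2}\ge1-q\lambda^2\ge e^{-2q\lambda^2}.
$$
Affinities multiply over independent observations, and any two distributions satisfy $\sum\min(P,P')\ge\frac12(\sum\sqrt{PP'})^2$. Every test thus errs with probability at least $\frac14e^{-4sq\lambda^2}$. As $\delta\le1/16$, this exceeds $\delta$ when
$$
s<\frac{\kappa\ln(1/\delta)}{24\,\epsilon\lambda^2}. \tag{5}
$$

**The term $m\ln m$.** Let $m$ be large, and apply Lemma 3 with $d=\lfloor(m-1)/2\rfloor-2$. We work in dimension $d+2$, with noise level $\gamma$.

The distribution $Q$ includes each vector $(v,z,-1)$, with $v\in\{\pm1\}^d$ and $z\in\{\pm1\}$, independently with probability $1-2^{-1/K}$. A random query thus misses any $j$ given vectors of this form with probability $2^{-j/K}$. Fix $M>\max_{u,v}|u\cdot v-t_0|$ and set
$$
\mathcal T_b=\{((u,\,bM,\,t_0+M),\,Q):u\in W\}.
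$$
Let $v_0$ be the unit vector of coordinate $d+1$.

For any $a'$, let $S(a')=\{(v,z):a'\cdot(v,z,-1)>0\}$. The true vector $a$ has $S(a)=K_u\times\{b\}$. If $b\,a'\cdot v_0\le0$, then $(v,b)\in S(a')$ implies $(v,-b)\in S(a')$. Each $v\in K_u$ therefore contributes at least one element to the symmetric difference of $S(a)$ and $S(a')$.

Write $|S(a')\setminus S(a)|=xK$ and $|S(a)\setminus S(a')|=yK$, so that $x+y\ge1$. Using $2-2^y\le2^{-y}$,
$$
Q(g_{a'}\ne g_a)=\tfrac12(1-2^{-x})+2^{-(1-y+x)}(1-2^{-y})=\tfrac12\big(1-2^{-x}(2-2^y)\big)\ge\tfrac14 .
$$
Hence we may take $\tau=1/4$, and $q=12\epsilon/\kappa\le1/2$.

Let $R$ draw a query from $Q$ and label it by a fair coin. Take two members of $\mathcal T_b$ with overlap $\omega=|K_u\cap K_{u'}|/K$. Each gives the clean label $1$ with probability $1/2$, and both do so with probability $2^{\omega}/4$. It follows that $\Delta=\lambda^2(2^\omega-1)\le\lambda^2\omega$. By Lemma 3,
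$$
\mathbb E\,e^{sq\Delta}\le e^{sq\lambda^2/d^2}+d^{-d/9}e^{sq\lambda^2}.
$$
For large $d$ this is at most $5/4$ whenever $sq\lambda^2\le(d\ln d)/18$. Lemma 5 therefore applies when
$$
s\le\frac{\kappa\,d\ln d}{216\,\epsilon\lambda^2}. \tag{6}
$$

**The term $m\min\{m,\ln(\kappa/\epsilon)\}$.** Let $m$ be large and $\kappa/\epsilon\ge m^3$. Put $r=\lfloor m/8\rfloor$. Let $B$ be the largest power of two not exceeding $\min\{\kappa/(144\epsilon),2^{m/8}\}$, and write $2B=2^L$. Then
$$
B\ge25r^2,\qquad r\ln B\ge\Lambda(\epsilon/\kappa)/C.
$$
We use coordinates $a=(p_1,\dots,p_r,y,y_0,\dots,y_L)$. Their number is at most $m/4+3\le(m-1)/2$.

A query can express any system of homogeneous weak inequalities with coefficients in $\{-1,0,1\}$. The *range query* expresses
$$
y_j=y+\sum_{i<j}y_i\quad(0\le j\le L),\qquad -y_L\le p_i\le y_L\quad(1\le i\le r).
$$
When it holds, $y_j=2^jy$, $y\ge0$ and $|p_i|\le2By$.

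For an integer $Z$ with $|Z|\le2B$, let $Y_Z$ be the sum of the $y_j$ selected by the binary digits of $|Z|$, multiplied by the sign of $Z$. Under the range query, $Y_Z=Zy$. For $1\le i\le r$ and $-2B\le Z<2B$, the *cell query* $(i,Z)$ expresses $Y_Z\le p_i\le Y_{Z+1}$. There are $N=4Br$ cells. Define $v_0$ by $a\cdot v_0=\sum_ip_i$.

The vectors in $\mathcal T_b$ have $y=1$, $y_j=2^j$ and $p_i=b(Z_i+\frac12)$, for all choices of $Z_1,\dots,Z_r\in\{B,\dots,2B-1\}$. For each $i$, exactly one cell has label $1$. Call it *special*. The distribution $Q$ gives mass $1/2$ to the range query. The remaining mass and the noise depend on $\gamma$:

- If $\gamma\ge1/4$, the mass is uniform over all cells, and the noise level is $\gamma$.
- If $\gamma<1/4$, the mass is uniform over the non-special cells, and there is no noise.

To verify (4), let $a'$ satisfy $b\sum_ip_i'\le0$. If it fails the range query, the disagreement is at least $1/2$. If it passes with $y'=0$, it labels every cell $1$. Otherwise rescale so that $y'=1$. If exactly $t$ indices have $bp'_i<B$, then $0\ge(r-t)B-2Bt$, so $t\ge r/3$. For each of these indices, $a'$ gives label $1$ to a non-special cell. Every non-special cell has mass at least $1/(2N)$. In all cases, then, (4) holds with
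$$
\tau=\frac{r}{6N}=\frac1{24B},\qquad\text{and}\qquad q=\frac{72B\epsilon}{\kappa}\le\frac12 .
$$

Let $R$ draw, with equal probability, the range query with label $1$ or a uniform cell with label $0$, and then apply the chosen noise. Suppose that $\theta,\theta'\in\mathcal T_b$ share $J$ special cells. If $\gamma\ge1/4$, only the shared cells contribute to $\Delta$, and
$$
\Delta=\frac{J}{2N}\cdot\frac{\lambda^2}{\gamma(1-\gamma)} .
$$
If $\gamma<1/4$, then $\lambda>1/2$ and
$$
\Delta=\frac12\left(\frac{N(N-2r+J)}{(N-r)^2}-1\right)=\frac{NJ-r^2}{2(N-r)^2}\le\frac{2J}N .
$$
In both cases $\Delta\le8\lambda^2J/N$. Consequently $sq\Delta\le(J/2)\ln B$ whenever
$$
s\le\frac{\kappa\,r\ln B}{288\,\epsilon\lambda^2}. \tag{7}
$$
For independent uniform $\theta,\theta'$, the number $J$ is binomial with parameters $r$ and $1/B$. Under (7),
$$
\mathbb E\,e^{sq\Delta}\le\mathbb E\,B^{J/2}\le(1+B^{-1/2})^r\le e^{1/5}<5/4,
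$$
so Lemma 5 applies.

**Combining the bounds.** By Lemma 4, every learner fails in the sense of Theorem 5(b) when $s$ satisfies any of (5), (6) and (7), within their stated parameter ranges. Recall that
$$
s^*=\frac{\kappa}{\epsilon\lambda^2}\big(\Lambda(\epsilon/\kappa)+\ln(1/\delta)\big).
$$
If $m$ is below a universal constant, then $\Lambda(\epsilon/\kappa)\le m^2\le C\ln(1/\delta)$, and (5) suffices.

For larger $m$, we obtain a lower bound of order $\kappa\Lambda(\epsilon/\kappa)/(\epsilon\lambda^2)$ from (6) if $\kappa/\epsilon<m^3$, and from (7) otherwise. The larger of this bound and (5) is at least a universal constant times $s^*$. ∎
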